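# An exact averaging principle for continuous-time distributed total least squares networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the distributed total least squares (D-TLS) algorithms of Bertrand and Moonen, each node broadcasts one vector and corrects its local matrix with outer products of the exchanged vectors. Their analysis requires decreasing step sizes and separated local eigenvalues. We show that the correction rule obeys a matrix conservation law, and use this law to solve a continuous-time, unnormalized, noise-driven version of the algorithm at every step size. Each of $K$ nodes runs an arbitrary linear system, possibly unstable or nonsymmetric, driven by independent nondegenerate Gaussian noise. On every fixed, connected, undirected network, a steady state exists if and only if the averaged system is stable. The node states are then independent in steady state, and each has exactly the stationary distribution of the averaged system. The sample covariance of a single node is asymptotically as accurate as that of $K$ pooled copies of the averaged system. We also prove an exponential relaxation rate. For Gauss–Markov sensor signals with a common known bandwidth and equal noise levels, it follows that every node attains the asymptotic accuracy of centralized TLS. In discrete time, the conservation law yields a local step size rule whose weighted averages converge for almost all data and starting points, given a threshold in the network-wide eigenvalue gap and uniformly positive definite local matrices.**

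***Index Terms*—Distributed estimation, total least squares, inverse power iteration, conservation laws, decentralized sampling**

## I. Introduction

Consider an overdetermined system $Uw\approx d$ in which both $U$ and $d$ are measured with noise. Its total least squares (TLS) solution is read off from an extreme eigenvector of the Gram matrix of $[U\,|\,d]$ [1]. When the equations are spread over a sensor network, this Gram matrix is a sum of local matrices, and no node knows it.

The D-TLS algorithm of Bertrand and Moonen [2] lets each node broadcast an eigenvector of its local matrix. Neighbors then shift rank-one terms between their matrices, which leaves the sum unchanged. In [3], the same authors replace the eigenvector computation by one inverse power iteration (IPI). Their analysis of this IPI-D-TLS algorithm separates time scales: the matrices must move so slowly that each vector tracks an isolated local eigenvector. They leave open the degeneration of local eigenvalues and the online choice of the step size, and they exclude nonunique and nongeneric TLS problems.

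Such a separation is the usual way to show that a heterogeneous network behaves like a centralized system. Adaptive networks reach centralized performance for small or decreasing step sizes [4], [5]. Coupled dynamical systems follow their averaged dynamics when the coupling is strong [6], [7]. Decentralized Langevin samplers have error bounds that vanish with the step size [8], [9].

In this paper, we show that the D-TLS coupling needs no such limit in continuous time. We apply it to arbitrary linear systems with independent nondegenerate Gaussian noise, on a fixed connected network. At every step size, the network has the stability condition of the averaged system, and each node has its stationary distribution. Moreover, each node's own sample covariance has the full $K$-fold reduction in asymptotic variance. The reason is that the coupling conserves a whole positive semidefinite *matrix*. It is therefore compatible with every quadratic Lyapunov function at once, including that of the averaged system, which no node knows.

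The closest earlier results concern thermostats in molecular dynamics [10]–[13]. There, an integrator adjusts a friction coefficient, and the joint process has an explicit stationary distribution. Self-repelling diffusions have a similar product structure [14]. A thermostat is given its target covariance, whereas here the target is unknown and is determined by all nodes together. The cancellation between a state and an adapted parameter goes back to adaptive control [15], and matrix-valued invariants are known for linear neural networks [16]. Our rate estimate uses the method of Dolbeault, Mouhot and Schmeiser [17], which was applied to a scalar thermostat in [13]. To our knowledge, the conservation law of the D-TLS update and the resulting averaging principle are new.

The exact statements concern the continuous-time model. For the discrete-time algorithm we prove a weaker, conditional result. We make no claim of optimal communication cost.

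Section II recalls the IPI-D-TLS algorithm, and Section III defines the continuous-time network. Section IV states the main theorem and its consequences for TLS, and Section V proves the theorem. Section VI returns to discrete time, and Section VII concludes.

## II. The IPI-D-TLS algorithm

The network is a fixed, connected, undirected graph with $K\ge2$ nodes. Node $k$ has $\delta_k$ neighbors, and $\delta=\max_k\delta_k$. We write $L$ for the graph Laplacian, $L^+$ for its pseudo-inverse, and $\ell>0$ for its second smallest eigenvalue. All eigenvalues of $L$ are at most $2\delta$, and $L^+L=I-\frac1K\mathbf 1\mathbf 1^T$.

Node $k$ holds equations $U_kw\approx d_k$ in $P$ unknowns. Put $N=P+1$, $R_k=[U_k\,|\,d_k]^T[U_k\,|\,d_k]$ and $R=\sum_kR_k$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $R$, with orthonormal eigenvectors $v_1,\dots,v_N$, and put $x^*=v_N$. For $z\in\mathbb R^N$ with $z_N\ne0$, define $w(z)=-(z_1,\dots,z_P)^T/z_N$. If $\lambda_{N-1}>\lambda_N$ and $x^*_N\neq0$, the TLS solution is $w(x^*)$.

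The IPI-D-TLS algorithm keeps a unit vector $x_k^{(i)}$ and a matrix $Q_k^{(i)}=R_k+\Theta_k^{(i)}$ at each node, starting from $\Theta_k^{(1)}=0$. It iterates

$$x_k^{(i)}=\rho_k^{(i)}\big(Q_k^{(i)}\big)^{-1}x_k^{(i-1)},\tag{1}$$

$$\Theta_k^{(i+1)}=\Theta_k^{(i)}+\mu_i\sum_qL_{kq}\,x_q^{(i)}x_q^{(i)T},\tag{2}$$

where $\rho_k^{(i)}>0$ normalizes the vector. The analysis in [3] makes four assumptions: $\sum_i\mu_i=\infty$, $\sum_i\mu_i^2<\infty$, the two smallest eigenvalues of each $Q_k^{(i)}$ eventually stay apart, and the $Q_k^{(i)}$ are uniformly positive definite.

## III. The continuous-time D-TLS network

We keep the multiplier update (2), remove the normalization, and add an input. Let $A_k$ be arbitrary real $N\times N$ matrices, and let $D_k\succ0$. Let $n_k$ be independent Brownian motions with covariance $2D_k$ per unit time. For a step size $\mu>0$, the network is

$$dx_k=-(A_k+\Theta_k)x_k\,dt+dn_k,\tag{3}$$

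$$d\Theta_k=\mu\sum_qL_{kq}\,x_qx_q^T\,dt.\tag{4}$$

Its state space $\mathcal X$ consists of all $(x_k,\Theta_k)_{k=1}^K$ for which the $\Theta_k$ are symmetric and sum to zero. Only the vectors $x_k$ are broadcast. A backward Euler step of (3) applies $(I+h(A_k+\Theta_k))^{-1}$, so it is an unnormalized IPI with diagonal loading.

Put $\bar A=\frac1K\sum_kA_k$ and $\bar D=\frac1K\sum_kD_k$. The *averaged system* is

$$dx=-\bar Ax\,dt+dn,\tag{5}$$

where $n$ has covariance $2\bar D$ per unit time. We call it stable if every eigenvalue of $\bar A$ has positive real part. Its stationary distribution is then $\mathcal N(0,\Gamma)$, where $\Gamma\succ0$ solves

$$\bar A\Gamma+\Gamma\bar A^T=2\bar D.\tag{6}$$

In that case, let $\Theta_k^*$ be the unique symmetric solution of

$$\Theta_k^*\Gamma+\Gamma\Theta_k^*=2D_k-A_k\Gamma-\Gamma A_k^T.\tag{7}$$

Summing (7) over $k$ and using (6) gives $\sum_k\Theta_k^*=0$. Let $\pi$ be the Gaussian distribution on $\mathcal X$ with density proportional to $e^{-H}$, where

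$$H=\frac12\sum_kx_k^T\Gamma^{-1}x_k+\frac1{2\mu}\sum_{k,q}L^+_{kq}\operatorname{tr}\!\big[\Gamma^{-1}(\Theta_k-\Theta_k^*)(\Theta_q-\Theta_q^*)\big].\tag{8}$$

The matrices $\Gamma$ and $\Theta_k^*$ occur only in the analysis.

## IV. Properties of the network

Define the sample covariance of node $k$ by

$$S_k(t)=\frac1t\int_0^tx_k(s)x_k(s)^T\,ds.$$

Let $T_tf(z)$ be the expected value of $f$ at time $t$ when the network starts at $z\in\mathcal X$. For functions on $\mathcal X$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\pi$ denote the inner product and norm of $L^2(\pi)$.

**Theorem IV.1.** *Let the network be connected, let $\mu>0$, and let $D_k\succ0$ for all $k$. Then (3)–(4) has a solution for all time. It has a stationary distribution if and only if the averaged system is stable. In the stable case, the following statements hold.*

*(a) From every initial state, the distribution of the state converges to $\pi$ in total variation. Under $\pi$, the vectors $x_1,\dots,x_K$ are independent with distribution $\mathcal N(0,\Gamma)$, and they are independent of the multipliers.*

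*(b) From every initial state and at every node, $S_k(t)\to\Gamma$ almost surely. If $F$ is symmetric and $Y$ solves $\bar A^TY+Y\bar A=F$, then*

$$\sqrt{Kt}\,\operatorname{tr}\big[F(S_k(t)-\Gamma)\big]\ \to\ \mathcal N\big(0,\ 8\operatorname{tr}(Y\bar DY\Gamma)\big)\tag{9}$$

*in distribution. The same limit is obtained if $S_k(t)$ is replaced by the pooled sample covariance of $K$ independent copies of (5).*

*(c) For every $f\in L^2(\pi)$ with mean zero,*

$$\|T_tf\|_\pi\le2e^{-rt}\|f\|_\pi,\qquad r=c\,\frac{\mu\ell}{1+\mu\delta}.\tag{10}$$

*The constant $c>0$ depends only on $N$ and on an upper bound for the norms of $A_k$, $D_k^{\pm1}$ and $\Gamma^{\pm1}$.*

Before proving the theorem in Section V, we discuss its hypotheses and apply it to TLS.

### A. Step size and local eigenvalues

Neither $\mu$ nor the graph affects the stationary distribution of the $x_k$ or the limit (9). They enter only through the transient and the fluctuations of the multipliers. Once $\mu\ge1/\delta$, the rate in (10) is of order $\ell/\delta$, as for the standard consensus iteration on a scalar.

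No assumption is made on the local eigenvalues. In fact, $\Theta_k$ has a nondegenerate Gaussian distribution under $\pi$, so every local system is unstable for a positive fraction of the time.

*Remark I:* Linear diffusion coupling does not have these properties. Take $K=2$, $N=1$ and $A_{1,2}=1\pm h$, and replace $\Theta_kx_k$ in (3) by $\mu\sum_qL_{kq}x_q$. The averaged system is stable for every $h$. The drift matrix of the network has determinant $1+2\mu-h^2$, so the network is unstable when $h^2>1+2\mu$.

### B. TLS in adaptive mode

Here the input of (3) is the sensor data itself. Node $k$ observes a signal $s_k(t)\in\mathbb R^N$, consisting of its noisy regressors and its noisy response. We assume that the $s_k$ are independent, zero-mean, stationary Gaussian processes with

$$\mathbb E\,s_k(t)s_k(t')^T=e^{-\omega|t-t'|}R_k,\qquad R_k=\tilde R_k+\sigma_k^2I,$$

where $\omega>0$ is known and $\sigma_k>0$. In this subsection, $R_k$ thus denotes a covariance matrix. The clean covariances $\tilde R_k\succeq0$ have a common unit null vector $x^*$ with $x_N^*\neq0$, and their sum has rank $P$. A single node need not be able to identify $x^*$.

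Each node runs (4) and broadcasts its signal with a correction $p_k$:

$$x_k=s_k+p_k,\qquad \dot p_k=-\omega p_k-\Theta_kx_k.\tag{11}$$

Its estimate is $w(\hat x_k(t))$, where $\hat x_k(t)$ is a unit eigenvector for the smallest eigenvalue of $S_k(t)$. In the statement below, its sign is chosen so that $\hat x_k^Tx^*\ge0$.

**Corollary IV.2.** *Under this signal model, for every $\mu>0$ and every node, $w(\hat x_k(t))\to w(x^*)$ almost surely. If all $\sigma_k$ equal $\sigma$, then, with $\bar R=\frac1K\sum_kR_k$,*

$$\sqrt{Kt}\,(\hat x_k(t)-x^*)\ \to\ \mathcal N\Big(0,\ \frac{\sigma^2}{\omega}(\bar R-\sigma^2I)^+\bar R\,(\bar R-\sigma^2I)^+\Big)\tag{12}$$

*in distribution. This is also the limit for a fusion center that applies TLS to the pooled sample covariance of all raw signals.*

### C. TLS in batch mode

Now let the $R_k$ be fixed Gram matrices as in Section II, and let $e_N$ be the last coordinate vector. Take the smallest eigenvalue of $R$ whose eigenspace is not orthogonal to $e_N$, and let $x^\circ$ be the projection of $e_N$ onto that eigenspace. Then $w(x^\circ)$ is the TLS solution when this is unique, the minimum-norm solution when there are several, and the nongeneric solution of [1] when there is none.

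**Corollary IV.3.** *Run (3)–(4) with $A_k=R_k+I$ and locally generated noise with $D_k=I$. Put $m(t)=\lceil\sqrt{\log t}\,\rceil$ for $t>1$. For all data, every $\mu>0$, every initial state and every node,*

$$w\big(S_k(t)^{m(t)}e_N\big)\to w(x^\circ)\quad\text{in probability.}$$

Both corollaries are proved in Appendix B.

## V. Proof of the averaging principle

Throughout, we write $X_k=x_kx_k^T$.

### A. The conservation law

**Lemma V.1.** *Let $C_1,\dots,C_K$ be constant matrices with $\sum_kC_k=\sum_kA_k$. Put $B_k=A_k+\Theta_k-C_k$ and*

$$G=\sum_kX_k+\frac1\mu\sum_{k,q}L^+_{kq}B_kB_q^T.\tag{13}$$

*Then $G$ is constant along the vector field*

$$\mathcal V:\qquad\dot x_k=-B_kx_k,\qquad\dot\Theta_k=\mu\sum_qL_{kq}X_q.$$

*Along (3)–(4), it satisfies*

$$dG=\sum_k\big(2D_k-C_kX_k-X_kC_k^T\big)\,dt+dM,\tag{14}$$

*where $dM=\sum_k(dn_k\,x_k^T+x_k\,dn_k^T)$. Moreover,*

$$G\succeq\sum_kX_k+\frac1{2\mu\delta}\sum_kB_kB_k^T.\tag{15}$$

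*Proof:* Note that $\sum_kB_k=0$. Let $\bar X=\frac1K\sum_kX_k$. By the formula for $L^+L$, the second term of (13) has derivative

$$\sum_k\big[(X_k-\bar X)B_k^T+B_k(X_k-\bar X)\big]=\sum_k\big(X_kB_k^T+B_kX_k\big)$$

along $\mathcal V$. The first term has the opposite derivative, so $\mathcal VG=0$. The remaining part of (3) is $-C_kx_k\,dt+dn_k$, and Itô's formula gives (14). Finally, $L^+\succeq(2\delta)^{-1}I$ on vectors with sum zero. Applying this to each coordinate of $(B_k^Tv)_k$, for $v\in\mathbb R^N$, gives (15). ∎

Take $C_k=\bar A$. By (15), $\operatorname{tr}G$ has compact sublevel sets. By (14), its drift is at most a constant times $1+\operatorname{tr}G$. Gronwall's inequality, applied up to the exit times of these sets, shows that solutions do not explode.

### B. The stationary distribution

In Subsections B–D, the averaged system is stable and we take $C_k=A_k+\Theta_k^*$. Then

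$$B_k=\Theta_k-\Theta_k^*,\qquad C_k\Gamma+\Gamma C_k^T=2D_k,\qquad H=\tfrac12\operatorname{tr}(\Gamma^{-1}G).$$

In particular, $e^{-H}$ is integrable by (15). The generator of (3)–(4) is $\mathcal L_0+\mathcal V$, where

$$\mathcal L_0=\sum_k\big[-(C_kx_k)\cdot\nabla_{x_k}+\operatorname{tr}(D_k\nabla^2_{x_k})\big].$$

The operator $\mathcal L_0$ generates independent Ornstein–Uhlenbeck processes, each with stationary distribution $\mathcal N(0,\Gamma)$. Its adjoint $\mathcal L_0^*$ in $L^2(\pi)$ has the same form, with $\Gamma C_k^T\Gamma^{-1}$ in place of $C_k$.

For a function $f$, put $f^\parallel=\mathbb E_\pi[f\mid\Theta]$ and $f^\perp=f-f^\parallel$. Let $\kappa=\min_k\lambda_{\min}(D_k)/\|\Gamma\|$.

**Lemma V.2.** *The distribution $\pi$ is stationary. Let $f$ be smooth and bounded, with bounded derivatives of all orders, and put $f_t=T_tf$. For $s\le t$ and every polynomial $\varphi$,*

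$$\|f_t\|_\pi^2+2\kappa\int_s^t\|f_\tau^\perp\|_\pi^2\,d\tau\le\|f_s\|_\pi^2,\tag{16}$$

$$\langle f_t-f_s,\varphi\rangle=\int_s^t\langle f_\tau,(\mathcal L_0^*-\mathcal V)\varphi\rangle\,d\tau.\tag{17}$$

*Proof:* The divergence of $\mathcal V$ is $-\sum_k\operatorname{tr}B_k=0$, and $\mathcal VH=0$ by Lemma V.1. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The field $\mathcal V_m=\chi(H/m)\mathcal V$ has compact support, is divergence free, and conserves $H$. It is therefore antisymmetric in $L^2(\pi)$.

The diffusion with generator $\mathcal L_0+\mathcal V_m$ has additive noise and a drift with bounded derivatives. Hence its semigroup maps $f$ to a function $f_{t,m}$ with bounded derivatives, which solves the backward equation. Integration by parts shows that $\mathbb E_\pi f_{t,m}$ is constant, that (17) holds for $f_{t,m}$ with $\mathcal V_m$ in place of $\mathcal V$, and that

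$$\frac d{dt}\|f_{t,m}\|_\pi^2=-2\sum_k\mathbb E_\pi\big[\nabla_{x_k}f_{t,m}^TD_k\nabla_{x_k}f_{t,m}\big]\le-2\kappa\|f_{t,m}^\perp\|_\pi^2.$$

The last step is the Gaussian Poincaré inequality in the variables $x_k$.

This diffusion agrees with (3)–(4) until $H$ exceeds $m$. As there is no explosion, $f_{t,m}\to f_t$ pointwise and boundedly. All three claims follow by dominated convergence. ∎

### C. Convergence from every initial state

We use two known results.

1. Consider a diffusion with smooth coefficients. Suppose that the noise fields, together with their iterated Lie brackets with the drift and noise fields, span the tangent space everywhere. Then the transition probabilities have densities that are smooth in both endpoints [18].
2. If a Markov kernel has a stationary distribution and all its transition probabilities are mutually equivalent, then its iterates converge to that distribution in total variation from every point. This is Doob's theorem; see [19].

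**Lemma V.3.** *From every initial state, the distribution of the state converges to $\pi$ in total variation, and the time average of every polynomial converges almost surely to its mean under $\pi$.*

*Proof:* Since $D_k\succ0$, the noise fields span all directions in $x$. Bracket the drift with two constant directions $u,v$ in the variable $x_k$. The result has no $x$-component, and its $\Theta_q$-component is $\mu L_{qk}(uv^T+vu^T)$. These fields span all directions in $\Theta$, because the columns of $L$ span the vectors with sum zero. By result 1 and Scheffé's lemma, $T_1\mathbf 1_E$ is continuous for every Borel set $E$.

Next, we show that every nonempty open set is reached at time $1$ with positive probability. Given a target $(x',\Theta')$, choose symmetric $Z_q$ with

$$\mu\sum_qL_{kq}Z_q=\Theta_k'-\Theta_k(0).$$

After adding a common multiple of $I$, we may assume that $Z_q\succ0$. A path that spends time $1/N$ at each column of $\sqrt N Z_q^{1/2}$ has $\int_0^1X_q\,dt=Z_q$. Approximate it in $L^2$ by a smooth path from $x_q(0)$ to $x_q'$. Then (4) gives $\Theta(1)$ as close to $\Theta'$ as desired, and (3) determines a noise path that produces this trajectory. The solution depends continuously on the noise path near this one, and Wiener measure has full support. This proves the claim.

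Consequently, $T_2\mathbf 1_E$ is positive everywhere unless $T_1\mathbf 1_E$ vanishes identically. The transition probabilities at time $2$ are thus equivalent to each other and to $\pi$. Result 2 gives convergence in total variation along even times. This extends to all times, because the distance to $\pi$ is nonincreasing. In particular, $\pi$ is ergodic. Birkhoff's theorem gives the last assertion for the stationary process, and equivalence at time $2$ transfers it to every initial state. ∎

### D. The relaxation rate

In this subsection and in Appendix A, positive constants $c$ and $C$ depend only on the quantities listed in Theorem IV.1(c).

Choose a basis $(E_\alpha)$ of the symmetric matrices that is orthonormal for the inner product $\operatorname{tr}(E\Gamma^{-1}E')$, and write

$$B_k=\sum_\alpha b_{k\alpha}E_\alpha,\qquad xx^T-\Gamma=\sum_\alpha\xi_\alpha(x)E_\alpha.$$

After rotating the basis, the $\xi_\alpha$ are uncorrelated under $\mathcal N(0,\Gamma)$. Their variances satisfy $c\le\gamma_\alpha\le C$. By (8), the vectors $(b_{k\alpha})_k$ are independent under $\pi$, with distribution $\mathcal N(0,\mu L)$.

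Put $\partial_{k\alpha}=\mu\sum_qL_{qk}\,\partial/\partial b_{q\alpha}$. Then

$$\mathcal V=\sum_{k,\alpha}\big[\xi_\alpha(x_k)\,\partial_{k\alpha}-b_{k\alpha}\,(E_\alpha x_k)\cdot\nabla_{x_k}\big].\tag{18}$$

Gaussian integration by parts gives

$$\partial_{k\alpha}^*=b_{k\alpha}-\partial_{k\alpha},\qquad[\partial_{k\alpha},\partial_{q\beta}^*]=\mu L_{kq}\mathbf 1_{\alpha=\beta}.\tag{19}$$

Let $\mathcal M=\sum_{k,\alpha}\gamma_\alpha\partial_{k\alpha}^*\partial_{k\alpha}$. For polynomials $u,u'$ in $\Theta$ alone, (18) gives $(\mathcal Vu)^\parallel=0$ and $\langle\mathcal Vu,\mathcal Vu'\rangle=\langle u,\mathcal Mu'\rangle$. Since $\mathcal V$ is antisymmetric, it follows that $(\mathcal V^2u)^\parallel=-\mathcal Mu$.

In an eigenbasis of $L$, the operator $\mathcal M$ is a sum of one-dimensional Hermite operators. Their coefficients are $\mu\gamma_\alpha$ times the nonzero eigenvalues of $L$. Hence the mean-zero functions of $\Theta$ have an orthonormal basis of polynomials $\varphi_j$ with

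$$\mathcal M\varphi_j=\nu_j\varphi_j,\qquad\nu_j\ge c\mu\ell.$$

The functions $\psi_j=\mathcal V\varphi_j/\sqrt{\nu_j}$ are orthonormal, and $\psi_j^\parallel=0$.

Put $\eta=1+\mu\delta$. The following estimate is proved in Appendix A. Its constant does not depend on $K$.

**Lemma V.4.** *For every polynomial $u$ in $\Theta$,*

$$\big\|\big((\mathcal L_0^*-\mathcal V)\mathcal Vu\big)^\perp\big\|_\pi^2\le C\big(\eta\langle u,\mathcal Mu\rangle+\|\mathcal Mu\|_\pi^2\big).\tag{20}$$

*Proof of Theorem IV.1(c):* By density, we may take $f$ as in Lemma V.2, with mean zero. Put $a_j=\langle f_t,\varphi_j\rangle$ and $h_j=\langle f_t,\psi_j\rangle$. By (17),

$$\dot a_j=-\sqrt{\nu_j}\,h_j,\qquad\dot h_j=\sqrt{\nu_j}\,a_j+\langle f_t^\perp,(\mathcal L_0^*-\mathcal V)\psi_j\rangle.$$

Define

$$J=\sum_j\frac{\sqrt{\nu_j}}{\eta+\nu_j}a_jh_j,\qquad\mathcal Q=\sum_j\frac{\nu_j}{\eta+\nu_j}a_j^2,\qquad u=\sum_j\frac{a_j\varphi_j}{\eta+\nu_j},$$

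at first with all sums restricted to the same finite set of indices. The right side of (20) is then $C\mathcal Q$, so

$$\dot J\ge\mathcal Q-\|f_t^\perp\|_\pi^2-\sqrt{C\mathcal Q}\,\|f_t^\perp\|_\pi\ge\tfrac12\mathcal Q-\big(1+\tfrac C2\big)\|f_t^\perp\|_\pi^2.\tag{21}$$

The integrated form of (21) passes to the full sums $J$ and $\mathcal Q$. For these, using $\eta\ge1$ and $\mu\ell\le2\eta$, we have

$$|J|\le\tfrac14\|f_t\|_\pi^2,\qquad\mathcal Q\ge c\,\frac{\mu\ell}\eta\,\|f_t^\parallel\|_\pi^2.$$

Take $\epsilon=\min\{1,\kappa/(1+C/2)\}$ and $\Phi(t)=\|f_t\|_\pi^2-\epsilon J$. Then $\Phi(t)$ lies between $\frac34\|f_t\|_\pi^2$ and $\frac54\|f_t\|_\pi^2$. By (16) and (21),

$$\Phi(t)-\Phi(s)\le-\int_s^t\Big(\kappa\|f_\tau^\perp\|_\pi^2+\frac\epsilon2\mathcal Q\Big)d\tau\le-2r\int_s^t\Phi(\tau)\,d\tau,$$

with $r$ as in (10) for a suitable $c$. Hence $\Phi(t)\le e^{-2rt}\Phi(0)$, which implies (10). ∎

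### E. Completion of the proof of Theorem IV.1

Part (a) and the almost sure convergence in (b) follow from (8) and Lemmas V.2 and V.3. It remains to prove (9) and the necessity of stability.

*The limit (9).* Let $\bar S=\frac1K\sum_kS_k$. Integrating (4) gives

$$S_k(t)-\bar S(t)=\frac1{\mu t}\sum_qL^+_{kq}\big(\Theta_q(t)-\Theta_q(0)\big).\tag{22}$$

Now use Lemma V.1 with $C_k=\bar A$. Integrate (14), substitute (6), and take the trace against $Y$. This gives

$$\operatorname{tr}\big[F(\bar S(t)-\Gamma)\big]=\frac{\operatorname{tr}[YM(t)]-\operatorname{tr}[Y(G(t)-G(0))]}{Kt}.\tag{23}$$

By part (a), $\Theta(t)$ and $G(t)$ are bounded in probability, so they do not contribute to (9). The continuous local martingale $\operatorname{tr}[YM(t)]$ has quadratic variation

$$8t\sum_k\operatorname{tr}\big(YD_kYS_k(t)\big).$$

Divided by $Kt$, this converges almost surely to $8\operatorname{tr}(Y\bar DY\Gamma)$. The martingale central limit theorem now gives (9).

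For $K$ independent copies of (5), equation (23) holds with $G=\sum_kX_k$, and the quadratic variation has the same limit. This proves the last assertion of (b). The same calculation applies to a single Ornstein–Uhlenbeck process, with $K=1$.

*Necessity of stability.* Suppose that $v^H\bar A=\lambda v^H$, where $v\in\mathbb C^N$ is nonzero and $\operatorname{Re}\lambda\le0$. Take $C_k=\bar A$ and $g=v^HGv\ge0$. By (14), the drift of $g$ is

$$b=2Kv^H\bar Dv-2\operatorname{Re}\lambda\sum_k|v^Hx_k|^2\ \ge\ b_0:=2Kv^H\bar Dv>0.$$

By (15), $b$ is at most a constant times $1+g$, and the quadratic variation rate $\varsigma$ of $g$ is at most a constant times $g$.

Suppose that a stationary solution exists. Apply Itô's formula to the bounded function $\int_0^g\chi(s/m)\,ds$, with $\chi$ as in the proof of Lemma V.2. All resulting coefficients are bounded, so stationarity gives

$$0=\mathbb E\big[\chi(g/m)\,b\big]+\frac1{2m}\mathbb E\big[\chi'(g/m)\,\varsigma\big].$$

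The first term is at least $b_0\Pr(g\le m)$. The absolute value of the second is at most a constant times $\Pr(g\ge m)$. Letting $m\to\infty$ gives a contradiction. ∎

## VI. Step sizes for the discrete-time algorithm

We return to the noise-free iteration (1), and give each node its own step size $\mu_k^{(i)}>0$. Node $k$ broadcasts $y_k^{(i)}=\sqrt{\mu_k^{(i)}}\,x_k^{(i)}$, and (2) becomes

$$\Theta_k^{(i+1)}=\Theta_k^{(i)}+\sum_qL_{kq}\,y_q^{(i)}y_q^{(i)T}.\tag{24}$$

The inverses can still be updated in $O(\delta_kN^2)$ operations, as in [3]. Each node has a threshold $\theta_k>0$, and we put $\theta=\sum_k\theta_k$. The step size rule is

$$\frac1{\mu_k^{(i)}}\ \ge\ \Big(\frac{\rho_k^{(i)}}{\theta_k}\Big)^2\frac1{\mu_k^{(i-1)}}+\frac{2\delta_k}{\theta_k}.\tag{25}$$

It uses only quantities available at node $k$.

**Theorem VI.1.** *Let $\lambda_{N-1}>\lambda_N$ and $\theta<\lambda_{N-1}$. Run (1) and (24) with step sizes satisfying (25), and assume that all $Q_k^{(i)}$ are invertible.*

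*(a) For every start, with $C_k=(R-\theta I)/K+\theta_kI$,*

$$\sum_{i\ge1}\sum_k\mu_k^{(i)}\Big(1-(x^{*T}x_k^{(i)})^2\Big)\le\frac K{2(\lambda_{N-1}-\theta)}\sum_k\Big(\frac{\|R_k-C_k\|_F^2}\ell+\theta_k\mu_k^{(0)}\Big).\tag{26}$$

*(b) Fix the thresholds and use equality in (25). The following holds outside a Lebesgue null set of symmetric data and starting vectors $(R_k,y_k^{(0)})_k$. If also $\theta>\lambda_N$ and the $Q_k^{(i)}$ are uniformly positive definite, then at every node*

$$\frac{\sum_{j=1}^i\mu_k^{(j)}x_k^{(j)}x_k^{(j)T}}{\sum_{j=1}^i\mu_k^{(j)}}\ \to\ x^*x^{*T}.$$

*Proof of (a):* We test the discrete form of the conservation law against

$$W=K\sum_{j<N}\frac{v_jv_j^T}{\lambda_j-\theta}\succeq0.$$

This matrix satisfies $WC_k=\Pi+\theta_kW$, where $\Pi=I-x^*x^{*T}$. Write $|y|_W^2=y^TWy$, and put

$$B_k^{(i)}=Q_k^{(i)}-C_k,\qquad V^{(i)}=\frac12\sum_{k,q}L^+_{kq}\operatorname{tr}\big(B_k^{(i)}WB_q^{(i)}\big).$$

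We omit the index $i$ where possible, and write $y_k^-=y_k^{(i-1)}$. Since the $B_k$ sum to zero, (24) gives

$$\begin{aligned}V^{(i+1)}-V^{(i)}&=\sum_ky_k^TWB_ky_k+\frac12\sum_{\text{links }\{k,q\}}\big\|W^{1/2}(y_ky_k^T-y_qy_q^T)\big\|_F^2\\&\le\sum_k\big(y_k^TWB_ky_k+\delta_k\mu_k|y_k|_W^2\big).\end{aligned}$$

By (1), $Q_ky_k=g_ky_k^-$ with $g_k=\rho_k\big(\mu_k^{(i)}/\mu_k^{(i-1)}\big)^{1/2}$. Young's inequality then gives

$$y_k^TWB_ky_k\le\frac{g_k^2}{2\theta_k}|y_k|_W^2+\frac{\theta_k}2|y_k^-|_W^2-\theta_k|y_k|_W^2-\|\Pi y_k\|^2.$$

Condition (25) says precisely that $g_k^2/(2\theta_k)+\delta_k\mu_k\le\theta_k/2$. Therefore the nonnegative quantity

$$\mathcal E^{(i)}=V^{(i+1)}+\frac12\sum_k\theta_k|y_k^{(i)}|_W^2$$

satisfies $\mathcal E^{(i)}\le\mathcal E^{(i-1)}-\sum_k\|\Pi y_k^{(i)}\|^2$. The left side of (26) is thus at most $\mathcal E^{(0)}$. This is bounded by the right side, because $\|L^+\|=1/\ell$ and $\|W\|=K/(\lambda_{N-1}-\theta)$. ∎

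Part (b) is proved in Appendix C.

*Remark II:* Part (a) also gives a criterion for the unmodified algorithm (1)–(2) with a fixed step size $\mu$. Suppose that $\lambda_{N-1}>\lambda_N$, that the iteration is well defined, and that

$$\sum_k\Big(\limsup_{i\to\infty}\rho_k^{(i)}+2\mu\delta_k\Big)<\lambda_{N-1}.$$

Choose each $\theta_k$ slightly larger than the corresponding summand. Then (25) holds from some iteration on, and the proof of (a) applies from there. Hence $x_k^{(i)}x_k^{(i)T}\to x^*x^{*T}$ at every node. No separation or positivity of local eigenvalues is used.

## VII. Conclusions

The D-TLS multiplier update conserves a positive semidefinite matrix. For continuous-time linear systems with independent nondegenerate Gaussian noise, this makes a connected network reproduce the stability and stationary distribution of its averaged system at every step size. Each node also obtains the full $K$-fold reduction in the asymptotic variance of its sample covariance. In discrete time, the same law gives a local step size rule, whose convergence guarantee still requires a threshold in the network-wide gap and positive definite local matrices. It remains open whether a local discrete-time scheme that exchanges only the node states can preserve $\pi$ exactly.

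## Appendix

### A. Proof of Lemma V.4

All norms in this appendix are those of $L^2(\pi)$. By the definition of $\mathcal M$,

$$\sum_{k,\alpha}\|\partial_{k\alpha}u\|^2\le C\langle u,\mathcal Mu\rangle.\tag{27}$$

The commutation rule in (19) gives

$$\|\mathcal Mu\|^2=\sum_{k,q,\alpha,\beta}\gamma_\alpha\gamma_\beta\|\partial_{q\beta}\partial_{k\alpha}u\|^2+\mu\sum_\alpha\gamma_\alpha^2\sum_{k,q}L_{kq}\langle\partial_{k\alpha}u,\partial_{q\alpha}u\rangle.$$

The last term is nonnegative because $L\succeq0$. Hence

$$\sum_{k,q,\alpha,\beta}\|\partial_{q\beta}\partial_{k\alpha}u\|^2\le C\|\mathcal Mu\|^2.\tag{28}$$

For any polynomial $u'$, (19) also gives

$$\|b_{k\beta}u'\|^2\le2\|\partial_{k\beta}u'\|^2+2\|\partial_{k\beta}^*u'\|^2=4\|\partial_{k\beta}u'\|^2+2\mu\delta_k\|u'\|^2.\tag{29}$$

Put $\zeta_{\alpha\beta}(x)=(E_\beta x)\cdot\nabla\xi_\alpha(x)$. By (18),

$$\begin{aligned}(\mathcal L_0^*-\mathcal V)\mathcal Vu={}&\sum_{k,\alpha}\mathcal L_0^*[\xi_\alpha(x_k)]\,\partial_{k\alpha}u-\sum_{k,q,\alpha,\beta}\xi_\alpha(x_k)\xi_\beta(x_q)\,\partial_{q\beta}\partial_{k\alpha}u\\&+\sum_{k,\alpha,\beta}\zeta_{\alpha\beta}(x_k)\,b_{k\beta}\,\partial_{k\alpha}u.\end{aligned}$$

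Each term is a polynomial in $x$ of norm at most $C$, multiplied by a function of $\Theta$. Taking the $\perp$ part centers the polynomial in $x$.

Under $\pi$, the $x_k$ are independent of each other and of $\Theta$, and the $\xi_\alpha$ have mean zero. Within each of the three sums, centered terms that involve different sets of nodes are therefore orthogonal. The number of terms for any one set of nodes depends only on $N$. The left side of (20) is thus at most

$$C\Big(\sum_{k,\alpha}\|\partial_{k\alpha}u\|^2+\sum_{k,q,\alpha,\beta}\|\partial_{q\beta}\partial_{k\alpha}u\|^2+\sum_{k,\alpha,\beta}\|b_{k\beta}\partial_{k\alpha}u\|^2\Big).$$

Now (27)–(29) give (20). ∎

### B. Proofs of Corollaries IV.2 and IV.3

*Corollary IV.2:* The signals satisfy $ds_k=-\omega s_k\,dt+dn_k$, where $n_k$ has covariance $2\omega R_k$ per unit time. Hence (11) is (3) with $A_k=\omega I$ and $D_k=\omega R_k$, and $\Gamma=\bar R$. The smallest eigenvalue of $\bar R$ is simple, with eigenvector $x^*$. Consistency therefore follows from Theorem IV.1(b).

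Now let all $\sigma_k$ equal $\sigma$. A perturbation $\Delta$ of $\bar R$ changes this eigenvector by

$$-(\bar R-\sigma^2I)^+\Delta x^*+O(\|\Delta\|^2).$$

For $v\perp x^*$, take $F=\frac12(vx^{*T}+x^*v^T)$ in (9). Then $Y=F/(2\omega)$, and the limiting variance is

$$\frac2\omega\operatorname{tr}(F\bar RF\bar R)=\frac{\sigma^2}\omega\,v^T\bar Rv.$$

This proves (12). For the fusion center, apply the calculation of Section V-E to each of the independent processes $s_k$. The corresponding variance is

$$\frac1K\sum_k\frac2\omega\operatorname{tr}(FR_kFR_k)=\frac1K\sum_k\frac{\sigma^2}\omega\,v^TR_kv,$$

which is the same. ∎

*Corollary IV.3:* Here $\Gamma=(R/K+I)^{-1}$. Let $\gamma_\circ$ be its eigenvalue on $x^\circ$. It is the largest eigenvalue of $\Gamma$ that occurs in the spectral expansion of $e_N$, so $\gamma_\circ^{-m}\Gamma^me_N\to x^\circ$. On the event $\|S_k-\Gamma\|\le1$, whose probability tends to one,

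$$\gamma_\circ^{-m}\|S_k^m-\Gamma^m\|\le m\,(2/\gamma_\circ)^m\,\|S_k-\Gamma\|.$$

For $m=m(t)$, the prefactor is $t^{o(1)}$, while $\sqrt t\,\|S_k-\Gamma\|$ is bounded in probability by (9). Hence $\gamma_\circ^{-m}S_k^me_N\to x^\circ$ in probability. The map $w$ is scale invariant, and it is continuous at $x^\circ$ because $x_N^\circ=\|x^\circ\|^2>0$. ∎

### C. Proof of Theorem VI.1(b)

For a unit vector $x$, the spectral norm of $xx^T-x^*x^{*T}$ is $(1-(x^{*T}x)^2)^{1/2}$. By (26) and the Cauchy–Schwarz inequality, it suffices to show that $\sum_i\mu_k^{(i)}=\infty$ for every $k$.

The $Q_k^{(i)}$ are positive definite and sum to $R$, so they are bounded. Taking traces in (24) and using connectedness shows that the partial sums $\sum_{j\le i}\mu_k^{(j)}$ of any two nodes differ by a bounded amount. If one of these series converges, all of them do. In that case $y^{(i)}\to0$ and $Q_k^{(i)}\to Q_k^\infty\succ0$. Since

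$$\sum_kx^{*T}Q_k^\infty x^*=\lambda_N<\theta,$$

some $Q_k^\infty$ has an eigenvalue in $(0,\theta_k)$.

With equality in (25), one iteration is the map

$$y_k^+=\frac{\theta_kQ_k^{-1}y_k}{\sqrt{1+2\theta_k\delta_k\|Q_k^{-1}y_k\|^2}},\qquad Q_k^+=Q_k+\sum_qL_{kq}\,y_q^+y_q^{+T}.$$

On the open set where all $Q_k$ are invertible, this map is a local diffeomorphism. Indeed, it composes an invertible linear map of $y$, a radial diffeomorphism onto a ball at each node, and a shear. At the fixed point $(Q^\infty,0)$, its Jacobian is block diagonal and contains the blocks $\theta_k(Q_k^\infty)^{-1}$. It therefore has an eigenvalue larger than one.

By the center-stable manifold theorem [20, Theorem III.7], such a fixed point has a neighborhood in which the points whose forward orbits never leave it lie on a submanifold of positive codimension. We conclude as in [21]. Countably many of these neighborhoods cover all such fixed points, and preimages of null sets under a local diffeomorphism are null. Hence the initial conditions $(R_k,y_k^{(0)})_k$ whose orbits converge to such a point form a null set. ∎
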